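# Online Bounds for Every Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Bayesian model averaging on arbitrary data when the prior is any log-concave density. For generalized linear models, we bound the regret by the Cramér transform of the prior plus a log-determinant that involves only its covariance. For Gaussian linear regression, this bound can be reversed on every sequence, up to universal constants. We then determine, up to logarithmic factors, the worst-case regret of the *best* log-concave prior, for every norm on the inputs, and we construct a prior that attains it. At each scale, this prior pays the geometric mean of what a Gaussian prior and a discrete mixture would pay. We also show that whenever a log-concave prior has regret $R\ge1$, some Gaussian prior has regret $O(R^{3/2})$, and that the exponent is sharp. Finally, in high-dimensional logistic regression, model averaging can have linear regret under every log-concave prior while maximum a posteriori (MAP) estimation succeeds.

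## 1 Introduction

A Bayesian algorithm can predict well even when its model is wrong. Kakade and Ng (2004) made this precise for generalized linear models with a Gaussian prior. On any sequence, the logloss of Bayesian model averaging (BMA) exceeds that of a fixed parameter by at most a squared norm plus a logarithmic term. They also showed that, for linear regression, no algorithm improves on this guarantee.

Their optimality statement is tied to Euclidean geometry. For sparse vectors or low-rank matrices, one would choose a different prior. Log-concave priors, such as the Laplace, total variation and trace norm priors, are the natural candidates. In linear and logistic regression they give a log-concave posterior on every data set, which can be sampled in polynomial time (Lovász and Vempala, 2007). We ask what the regret of a given log-concave prior is, and how small the best one can make it.

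The answer to the first question has the same shape as the Gaussian bound. The squared norm becomes the Cramér transform of the prior, and the logarithmic term is that of a Gaussian with the same covariance. No constant depends on the dimension or on the prior.

The answer to the second question is our main result (Theorem 3.1). Roughly, suppose that the comparison class contains $N$ points at mutual distance about $\ell$, measured in prior standard deviations, where $\log N\le\ell^2$. A Gaussian prior pays $\ell^2$ to compete with them, and a mixture of $N$ Gaussians pays $\log N$. The best log-concave prior pays $\ell\sqrt{\log N}$, up to logarithmic factors. The lower bound rests on a covering theorem which says that a log-concave distribution has few heavy-tailed directions.

Earlier regret bounds treat particular priors: Gaussian processes (Kakade et al., 2005), hierarchical priors (Huggins and Tenenbaum, 2015), and uniform or Gaussian priors chosen for efficient sampling (Foster et al., 2018; Di Gennaro et al., 2026). With stochastic data, Laplace priors are known to be suboptimal for sparse vectors (Castillo et al., 2015; Ročková, 2023), yet better than Gaussian priors on some Besov classes (Agapiou and Wang, 2024). We know of no earlier regret formula for all log-concave priors, or for the best of them. The Cramér transform is a familiar regularizer for *linear* losses (Bubeck and Eldan, 2015; van der Hoeven et al., 2018). Our proofs use two recent results from convex geometry, including the solution of the slicing problem (Klartag and Lehec, 2025a,b).

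We end by comparing BMA with MAP estimation. Kakade and Ng found MAP to be the less competitive of the two under a Gaussian prior. When each method is given its best log-concave prior, the order can be reversed, with an exponential gap in the number of examples needed.

## 2 Model Averaging with a Log-Concave Prior

Let $S$ be an arbitrary sequence of examples $(x^{(t)},y^{(t)})$, $t=1,\dots,T$, with $x^{(t)}\in\mathbb R^n$. Let $X$ be the $T\times n$ matrix of inputs, and assume $n,T\ge2$. A generalized linear model is given by its loss $f_y(z)=-\log p(y\mid\theta^\top x=z)$. *Linear regression* will mean the Gaussian model with unit noise variance. For both linear and logistic regression, $0\le f_y''\le1$.

The parameter $\theta$ has loss $L_\theta(S)=\sum_t f_{y^{(t)}}(\theta^\top x^{(t)})$. BMA predicts each label with the posterior predictive distribution. By the chain rule, its cumulative logloss under the prior $p_0$ is
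$$L_{\rm BMA}(S)=-\log E_{\theta\sim p_0}\,e^{-L_\theta(S)}.$$

Throughout, $p_0$ is a log-concave density with mean $m$ and covariance $\Sigma$. We write $|\cdot|$ for the Euclidean norm and $|\theta|_\Sigma=|\Sigma^{-1/2}\theta|$. The log-Laplace transform and the *Cramér transform* of the prior are
$$\Lambda(v)=\log E_{p_0}e^{v^\top\theta},\qquad \Lambda^*(\theta)=\sup_v\,\big(v^\top\theta-\Lambda(v)\big).$$
The function $\Lambda^*$ is convex and nonnegative, and it vanishes at $m$. For a Gaussian prior it equals $\frac12|\theta-m|_\Sigma^2$. The letter $C$ denotes a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

We use the following known facts.

- For any distribution $Q$ and function $g$,
$$-\log E_{p_0}e^{-g}\le E_Q\,g+KL(Q\|p_0),\tag{1}$$
with equality when $Q\propto p_0e^{-g}$. Taking $g$ linear gives $KL(Q\|p_0)\ge\Lambda^*(E_Q\theta)$.
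- If $\Lambda^*(\theta^*)<\infty$, some tilt $Q\propto p_0e^{v^\top\theta}$ has mean $\theta^*$ and $KL(Q\|p_0)=\Lambda^*(\theta^*)$. This holds because the tilts of a log-concave density form a regular exponential family (see Barndorff-Nielsen, 1978). The tilt is again log-concave.
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A real log-concave variable $Y$ with mean 0 and variance 1 has $Ee^{Y/C}\le e$ (Borell, 1974). Applying this to the marginals of $p_0$ gives
$$|\theta-m|_\Sigma\lesssim1+\Lambda^*(\theta).\tag{2}$$
- By the slicing theorem (Klartag and Lehec, 2025a), there is a universal $\kappa\ge1$ such that every log-concave density $q$ on $\mathbb R^k$ with covariance $\Gamma$ satisfies
$$\sup q\le\kappa^k(\det\Gamma)^{-1/2}.\tag{3}$$

### 2.1 A Sharper Variational Bound

Kakade and Ng apply Equation 1 to a distribution $Q$ centered at the comparator, and pay for the variance of $Q$. When the prior is log-concave, only a log-determinant needs to be paid.

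**Lemma 2.1:** *Let $g(h)=a^\top Ah+\frac12|Ah|^2$ for a matrix $A$ and a vector $a$. For any distribution $Q$ with mean $\theta^*$ and covariance $\Gamma$,*
$$-\log E_{p_0}e^{-g(\theta-\theta^*)}\le KL(Q\|p_0)+\log\det(I+A\Gamma A^\top).$$

**Proof:** The function $\phi(z)=-\log E_{p_0}e^{-g(\theta-z)}$ is finite, and it is convex by Prékopa's theorem. Draw $\theta\sim Q$ and let $W=A\theta+Z$, where $Z$ is an independent standard Gaussian. Let $Q_W$ be the law of $\theta$ given $W$, and let $m_W$ be its mean. Since $Em_W=\theta^*$, Jensen's inequality and Equation 1 give
$$\phi(\theta^*)\le E\phi(m_W)\le E\,KL(Q_W\|p_0)+\tfrac12E|A(\theta-m_W)|^2.$$

Put $M=A\Gamma A^\top$. The first term on the right is $KL(Q\|p_0)$ plus the mutual information between $\theta$ and $W$. That information is at most $\frac12\log\det(I+M)$, because Gaussians maximize entropy. For the second term, comparison with the best linear estimate gives
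$$E|A(\theta-m_W)|^2\le\operatorname{tr}M(I+M)^{-1}\le\log\det(I+M).\qquad\square$$

We will take $Q$ to be a tilt of the prior. A tilt can have much larger variance than the prior, but only in a few directions. The entropy comparison in the next proof is in the style of Bobkov and Madiman (2011).

**Lemma 2.2:** *Let $Q$ be log-concave with covariance $\Gamma$ and $KL(Q\|p_0)=r<\infty$. The eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $\Sigma^{-1}\Gamma$ satisfy*
$$\mu_j\le C_1(1+r/j)^2,\qquad C_1=2\pi e^5\kappa^2.$$

**Proof:** We may assume $\Sigma=I$ and $r>0$. Let $p$ and $q$ be the marginals of $p_0$ and $Q$ on the span of the top $j$ eigenvectors of $\Gamma$, so that $KL(q\|p)\le r$. Translate so that $p$ is largest at the origin, and let $\psi=\log(p(0)/p)$. For $0<\beta<1$, convexity gives $\psi(\beta z)\le\beta\psi(z)$, and so $\int e^{-\beta\psi}\le\beta^{-j}/p(0)$.

Let $\mathcal H$ denote entropy, and put $\Delta=\mathcal H(q)+\log p(0)$. We have
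$$\mathcal H(q)\le\beta E_q\psi+\log\int e^{-\beta\psi},\qquad E_q\psi\le r+\Delta.$$
Hence $(1-\beta)\Delta\le\beta r+j\log(1/\beta)$. Choosing $\beta=j/(j+r)$ gives
$$\Delta\le2j+j\log(1+r/j).$$
On the other hand, $\log p(0)\ge-\mathcal H(p)\ge-\frac j2\log2\pi e$, and Equation 3 gives $\mathcal H(q)\ge\frac j2\log\mu_j-j\log\kappa$. Combining the three bounds proves the lemma. $\square$

### 2.2 An Upper Bound for All Log-Concave Priors

**Theorem 2.3:** *Suppose $f_y''\le c$ for all $y$, where $c>0$. For every log-concave prior, every $S$, every $\theta^*$ and every $0<\epsilon\le1$,*
$$L_{\rm BMA}(S)\le L_{\theta^*}(S)+(1+\epsilon)\Lambda^*(\theta^*)+\log\det\Big(I+\frac{16C_1c}{\epsilon^2}X\Sigma X^\top\Big).$$

If $\Sigma=\nu^2I$ and $|x^{(t)}|\le1$, the last term is at most $n\log(1+CcT\nu^2/(\epsilon^2n))$. Thus, up to constants, the bound of Kakade and Ng holds for every log-concave prior, with $\Lambda^*$ as the penalty. The prior need not be smooth or strongly log-concave.

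**Proof:** Let $\tau=16C_1/\epsilon^2$. We show that, for $g$ as in Lemma 2.1,
$$-\log E_{p_0}e^{-g(\theta-\theta^*)}\le(1+\epsilon)\Lambda^*(\theta^*)+\log\det(I+\tau A\Sigma A^\top).\tag{4}$$
This suffices, since Taylor's theorem gives $L_\theta-L_{\theta^*}\le g(\theta-\theta^*)$ with $A=\sqrt c\,X$ and a suitable $a$.

Assume $\Sigma=I$ and $r=\Lambda^*(\theta^*)<\infty$. Apply Lemma 2.1 to the tilt with mean $\theta^*$, and let $\Gamma$ be its covariance. Obtain $M$ from $\Gamma/\tau$ by raising each eigenvalue below 1 to 1. Then $\Gamma\preceq\tau M$ and $M\succeq I$, so
$$\det(I+A\Gamma A^\top)\le\det M\cdot\det(M^{-1}+\tau A^\top A)\le\det M\cdot\det(I+\tau AA^\top).$$
By Lemma 2.2, $\mu_j\le\tau$ for $j\ge r$, and $\mu_j/\tau\le(\epsilon r/2j)^2$ for $j<r$. Since $s^k/k!\le e^s$ for all $k$, taking $s=\epsilon r/2$ gives $\det M\le e^{\epsilon r}$. $\square$

### 2.3 A Lower Bound on Every Sequence

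The lower bound needs a small ball estimate. The close connection between such estimates and slicing is known (Dafnis and Paouris, 2010; Bizeul, 2025). We derive the form that we need.

**Lemma 2.4:** *Let $c_1=1/(8\pi e\kappa^2)$. For every matrix $A$ and vector $z$,*
$$-\log E_{p_0}e^{-|A\theta-z|^2/2}\ge c_1\log\det(I+A\Sigma A^\top).$$

**Proof:** Write $Y=A\theta-z$ in an eigenbasis of $A\Sigma A^\top$, with eigenvalues $\lambda_i$. Discard the coordinates with $\lambda_i=0$, which can only increase the expectation. Let $l(i)$ be the least integer $l\ge1$ with $2^l\lambda_i>1$, and let $Y_l$ collect the coordinates with $l(i)=l$.

Set $\alpha_l=2^{-l}/(2\pi e\kappa^2)$. Equation 3 gives
$$Ee^{-|Y_l|^2/(2\alpha_l)}\le\prod_{i:\,l(i)=l}(e2^l\lambda_i)^{-1/2}.$$
Since $\sum_l\alpha_l\le1$, Hölder's inequality yields
$$-\log Ee^{-|Y|^2/2}\ge2c_1\sum_i2^{-l(i)}\log(e2^{l(i)}\lambda_i).$$
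Each summand is at least $\frac12\log(1+\lambda_i)$. If $l(i)=1$, this follows from $2e\lambda_i\ge1+\lambda_i$. Otherwise it follows from $2^{-l(i)}\ge\lambda_i/2$. $\square$

**Theorem 2.5:** *In linear regression, for every log-concave prior, every $S$ and every $0<\epsilon<1$,*
$$L_{\rm BMA}(S)\ge\inf_{\theta^*}\big(L_{\theta^*}(S)+(1-\epsilon)\Lambda^*(\theta^*)\big)+\epsilon c_1\log\det(I+X\Sigma X^\top).$$

**Proof:** Let $p_T$ be the final posterior and $\bar\theta$ its mean. The equality case of Equation 1 gives
$$L_{\rm BMA}(S)-L_{\bar\theta}(S)=KL(p_T\|p_0)+\tfrac12E_{p_T}|X(\theta-\bar\theta)|^2.$$
The right side is at least $\Lambda^*(\bar\theta)$. By Equation 1 and Lemma 2.4, it is also at least $c_1\log\det(I+X\Sigma X^\top)$. Average these two bounds with weights $1-\epsilon$ and $\epsilon$. $\square$

### 2.4 The Worst-Case Regret

Now fix an arbitrary norm $\|\cdot\|$ on the inputs and a comparison class $\Theta$. Define
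$$R_T(p_0)=\sup_S\sup_{\theta^*\in\Theta}\big(L_{\rm BMA}(S)-L_{\theta^*}(S)\big),\qquad D_T(\Sigma)=\sup_X\log\det(I+X\Sigma X^\top),$$
where all inputs satisfy $\|x^{(t)}\|\le1$. Note that $D_T(s\Sigma)\le sD_T(\Sigma)$ for $s\ge1$. We consider two settings.

- **Linear:** linear regression with arbitrary real labels, where $\Theta$ is any nonempty compact set.
- **Logistic:** logistic regression with labels in $\{0,1\}$, where $\Theta$ is the unit ball of the dual norm.

**Theorem 2.6:** *In both settings, every log-concave prior satisfies*
$$D_T(\Sigma)\lesssim R_T(p_0)\lesssim D_T(\Sigma)+\sup_\Theta\Lambda^*.$$
*In the linear setting, $\Lambda^*\le R_T(p_0)$ on $\Theta$. In the logistic setting, $\Lambda^*\le R_T(p_0)$ on $\frac12\Theta$, provided $R_T(p_0)\le T/8$.*

**Proof:** The upper bound is Theorem 2.3. Write $R=R_T(p_0)$. If some sequence has $\nabla_\theta L_\theta(S)=-v$ at $\theta^*\in\Theta$, then convexity gives $L_\theta-L_{\theta^*}\ge-v^\top(\theta-\theta^*)$, and hence
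$$R\ge v^\top\theta^*-\Lambda(v).\tag{5}$$
In the linear setting, one suitable example followed by zero inputs produces any $v$, so $R\ge\Lambda^*(\theta^*)$. The labels $X\theta^*$ give $R\ge c_1D_T(\Sigma)$ by Lemma 2.4.

In the logistic setting, take $T$ copies of $(sx,1)$, where $\|x\|=1$ and $0\le s\le1$. Then $v=Tsx/(1+e^{s\theta^{*\top}x})$. Since $|\theta^{*\top}x|\le1$, continuity in $s$ shows that every $v$ with $\|v\|\le T/4$ occurs. Maximizing Equation 5 over $\theta^*$ gives $\Lambda(v)\ge\|v\|-R$ for these $v$.

If $R\le T/8$, then $\Lambda(v)\ge\|v\|/2$ when $\|v\|=T/4$. As $\Lambda$ is convex and $\Lambda(0)=0$, this extends to all larger $v$. So $\Lambda(v)\ge\|v\|/2-R$ everywhere, which gives $\Lambda^*\le R$ on $\frac12\Theta$.

It remains to bound $D_T$ in the logistic setting. Take $k=\lfloor T/2\rfloor$ inputs, forming a matrix $X$, and present each once with each label. Pad with a zero input if needed. Comparing with $\theta^*=0$ gives
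$$e^{-R}\le E_{p_0}\prod_{t\le k}\cosh^{-2}(\theta^\top x^{(t)}/2).$$
For $U$ uniform on $[0,1]$, we have $\cosh^{-2}(z/2)\le(1+z^2/4)^{-1}\le Ee^{-Uz^2/4}$. Use an independent $U_t$ for each factor and apply Lemma 2.4 with $A=\operatorname{diag}(\sqrt{U_t/2})\,X$. Expanding the determinant one input at a time gives
$$e^{-R}\le E\prod_{t\le k}(1+U_ts_t)^{-c_1},\qquad s_t=\tfrac12x^{(t)\top}\Big(\Sigma^{-1}+\tfrac12\sum_{i<t}x^{(i)}x^{(i)\top}\Big)^{-1}x^{(t)}.$$
Here we replaced each $U_i$ inside the inverse by 1, which only weakens the bound.

Now $E(1+Us)^{-1/2}=2/(1+\sqrt{1+s})\le(1+s)^{-1/4}$. Since $2c_1\le1$, Jensen's inequality gives
$$R\ge\frac{c_1}2\sum_t\log(1+s_t)=\frac{c_1}2\log\det\big(I+\tfrac12X\Sigma X^\top\big).$$
Thus $D_k(\Sigma)\lesssim R$. Finally, $D_T\le3D_k$, because the log-determinant is subadditive over groups of inputs. $\square$

## 3 The Best Log-Concave Prior

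Let $R_T^{\rm LC}$ be the infimum of $R_T(p_0)$ over all log-concave densities. For a positive definite $\Sigma$, let $N_\Sigma(\Theta,\ell)$ be the least number of $|\cdot|_\Sigma$-balls of radius $\ell$ that cover $\Theta$. Define
$$G_\Sigma(\Theta)=\sup_{\ell>0}\ \ell\cdot\min\Big\{\ell,\sqrt{\log N_\Sigma(\Theta,\ell)}\Big\},\qquad H_T=\inf_{\Sigma\succ0}\big(D_T(\Sigma)+G_\Sigma(\Theta)\big).$$
In the logistic setting, we replace $H_T$ by its minimum with $T$.

**Theorem 3.1:** *In both settings, for every norm on the inputs,*
$$\frac{H_T}{\log n}\ \lesssim\ 1+R_T^{\rm LC}\ \lesssim\ (1+H_T)\log(2+H_T).$$
*The upper bound is attained by a prior of the form*
$$p_0(\theta)\propto\exp\Big(-\tfrac12\min_{u\in K}|\theta-u|_\Sigma^2\Big),\qquad K\text{ compact and convex}.\tag{6}$$

The expression inside $G_\Sigma$ is the geometric mean of $\ell^2$ and $\min\{\ell^2,\log N_\Sigma\}$. The theorem reduces the search over all log-concave priors to the choice of one matrix. It also shows that Gaussians with a flat top are, up to logarithmic factors, the only log-concave priors one needs. We have not determined the best logarithmic factors.

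### 3.1 A Covering Theorem

By Theorem 2.6, a prior with regret $r$ can compete only with points of
$$Z_r=\{\theta:\Lambda^*(\theta)\le r\},$$
up to a factor of two in the logistic setting. For a Gaussian, $Z_r$ is a $|\cdot|_\Sigma$-ball of radius $\sqrt{2r}$. In general it can extend to distance of order $r$. The next theorem limits how many directions it can do so in.

**Theorem 3.2:** *For every log-concave density and every $r\ge1$,*
$$N_\Sigma\big(Z_r,\ C\sqrt r\log n\big)\le e^{6r}.$$

The sets $Z_r$ are closely related to the $L_r$-centroid bodies (Latała and Wojtaszczyk, 2008), whose widths and covering numbers were studied by Milman (2015) and Mendelson et al. (2019). What matters here is that the radius depends only logarithmically on $n$, even when $r$ is much smaller than $n$.

The proof uses two lemmas. The first is the dual form of our regret bound.

**Lemma 3.3:** *Suppose $\Sigma=I$ and $\theta^*\in Z_r$. There is a log-concave $Q$ with*
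$$KL(Q\|p_0)\le2r,\qquad E_Q(\theta-\theta^*)(\theta-\theta^*)^\top\preceq CI.$$

**Proof:** Let $h=\theta-\theta^*$ and $\tau=16C_1$. For $B\succeq0$, define
$$F(B)=-\log E_{p_0}e^{-h^\top Bh/2}-2\tau\operatorname{tr}B.$$
Equation 4 with $\epsilon=1$, $a=0$ and $A=B^{1/2}$ gives $F(B)\le2r-\tau\operatorname{tr}B$. So $F$ attains its maximum at some $B$. Let $Q\propto p_0e^{-h^\top Bh/2}$, which is log-concave, and let $M=E_Qhh^\top$.

The derivative of $F$ at $B$ in every positive semidefinite direction is nonpositive, so $M\preceq4\tau I$. The derivative in the direction $B$ vanishes, so $\frac12\operatorname{tr}BM=2\tau\operatorname{tr}B$. Therefore $KL(Q\|p_0)=F(B)\le2r$. $\square$

The second lemma says that a log-concave vector has Gaussian tails in all directions once a single event is removed. The idea is due to Eldan and Lehec (2014).

**Lemma 3.4:** *Let $Y$ have a log-concave density on $\mathbb R^n$ with covariance $\Gamma$. On an extended probability space, there is an event $\mathcal E$ with $P(\mathcal E)\ge3/4$ such that, for all $v\ne0$ and $s>0$,*
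$$P\big(\mathcal E\text{ and }v^\top(Y-EY)\ge s\big)\le\exp\Big(-\frac{s^2}{C\,v^\top\Gamma v\,\log^2n}\Big).$$

**Proof:** We may assume $EY=0$ and $\Gamma=I$. We use the stochastic localization of Eldan (2013). Observe the process $tY+W_t$, where $W$ is an independent Brownian motion. Let $a_t$ and $A_t$ be the conditional mean and covariance of $Y$ at time $t$. The following facts can be found in Klartag and Lehec (2025b).

- We have $a_t=\int_0^tA_u\,dB_u$ for a Brownian motion $B$, and $a_t\to Y$.
- Almost surely, $A_t\preceq I/t$.
- For $t\le1/(C\log^2n)$, the probability that $\|A_u\|_{\rm op}\ge2$ for some $u\le t$ is at most $e^{-1/(Ct)}$.

Choose $t_0$ to be a small enough constant multiple of $1/\log^2n$. Then the event $\mathcal E$ that $\|A_u\|_{\rm op}\le2$ for all $u\le t_0$ has probability at least $3/4$. On $\mathcal E$, the total quadratic variation of $v^\top a_t$ is at most $(4t_0+1/t_0)|v|^2$. The claim follows from the exponential inequality for continuous martingales. $\square$

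**Proof of Theorem 3.2:** Assume $\Sigma=I$. Let $N=\lceil e^{6r}\rceil$ and $\ell=C_2\sqrt r\log n$, where $C_2$ is a large universal constant. Suppose that $\theta_1,\dots,\theta_N\in Z_r$ are at mutual distances greater than $\ell$.

Let $V_i$ be the set of points strictly closer to $\theta_i$ than to every other $\theta_j$. These sets are disjoint, so $p_0(V_i)\le1/N$ for some $i$. Apply Lemma 3.3 at this $\theta_i$, and draw $Y$ from the resulting $Q$. The mean of $Y$ is within a constant distance of $\theta_i$, and its covariance is at most $CI$.

If $Y\notin V_i$, then $v_j^\top(Y-\theta_i)\ge\ell/2$ for some $j$, where $v_j$ is the unit vector along $\theta_j-\theta_i$. Lemma 3.4 and a union bound therefore give
$$Q(V_i)\ge\frac34-N\exp\Big(-\frac{(\ell/2-C)^2}{C\log^2n}\Big)\ge\frac12$$
when $C_2$ is large enough. By the data processing inequality,
$$KL(Q\|p_0)\ge\tfrac12\log N-\log2>2r,$$
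which contradicts Lemma 3.3. So a maximal $\ell$-separated subset of $Z_r$ has fewer than $N$ points, and the balls of radius $\ell$ around them cover $Z_r$. $\square$

### 3.2 Proof of the Main Theorem

**Proof of Theorem 3.1:** We begin with the lower bound. Take any log-concave prior with finite regret, and put $r=1+R_T(p_0)$. In the logistic setting we may assume $R_T(p_0)\le T/8$, since $H_T\le T$. By Theorem 2.6, $D_T(\Sigma)\lesssim r$, and $Z_r$ contains $\Theta$ or $\frac12\Theta$.

For real $k\in[1,r]$, convexity of $\Lambda^*$ gives $Z_r-m\subseteq\frac rk(Z_k-m)$. Applying Theorem 3.2 to $Z_k$, we obtain
$$\log N_\Sigma\big(\Theta,\ sr/\sqrt k\big)\le6k,\qquad s=C\log n\ge1.$$
If $C$ is large enough, Equation 2 also gives $N_\Sigma(\Theta,sr)=1$. Together these show that
$$\ell\sqrt{\log N_\Sigma(\Theta,\ell)}\le\sqrt6\,sr\qquad\text{for all }\ell\ge s\sqrt r.$$

Now use the matrix $s\Sigma$, for which $N_{s\Sigma}(\Theta,\ell)=N_\Sigma(\Theta,\sqrt s\,\ell)$. Scales $\ell\le\sqrt{sr}$ contribute at most $sr$ to $G_{s\Sigma}(\Theta)$, and larger scales contribute at most $\sqrt{6s}\,r$. Also $D_T(s\Sigma)\lesssim sr$. Hence $H_T\lesssim r\log n$.

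For the upper bound, recall that the prior $\mathcal N(u,\Sigma)$ satisfies
$$L_{\rm BMA}(S)\le L_{\theta^*}(S)+\tfrac12|\theta^*-u|_\Sigma^2+\tfrac12D_T(\Sigma)\tag{7}$$
when $|f_y''|\le1$ (Kakade et al., 2005). In the logistic setting, $u=0$ and a small $\Sigma$ give regret at most $T$. This handles the case $H_T=T$.

Otherwise fix $\Sigma$, and measure parameters in coordinates where $|\cdot|_\Sigma$ is Euclidean. Let $w(K)=E\max_{u\in K}Z^\top u$ be the Gaussian width of $K$. An inequality of McMullen (1991), in the form given by Vitale (1996), states that
$$(2\pi)^{-n/2}\int e^{-\operatorname{dist}(\theta,K)^2/2}\,d\theta\le e^{w(K)}.$$
Mourtada (2023) studies this density as a coding distribution for observations; we use it as a prior. The inequality shows that the prior in Equation 6 is at least $e^{-w(K)}\mathcal N(u,\Sigma)$ for every $u\in K$. So Equation 7 gives
$$R_T(p_0)\le w(K)+\tfrac12\sup_{\theta\in\Theta}\operatorname{dist}(\theta,K)^2+\tfrac12D_T(\Sigma).\tag{8}$$

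We choose $K$ by Dudley's chaining argument. Let $g=\max\{1,G_\Sigma(\Theta)\}$ and $\ell_j=2^j\sqrt g$ for $j\ge1$. Since $\ell_j^2>g$, the definition of $G_\Sigma$ gives $\log N_\Sigma(\Theta,\ell_j)\le g^2/\ell_j^2$. Let $u_j(\theta)$ be a nearest center to $\theta$ in a minimal cover of radius $\ell_j$. At the first $J$ with $\ell_J\ge2g$, the cover has a single center.

Let $K$ be the convex hull of $u_1(\Theta)$, so that $\operatorname{dist}(\theta,K)^2\le4g$ on $\Theta$. The increments $u_j(\theta)-u_{j+1}(\theta)$ have length at most $3\ell_j$ and take at most $\exp(2g^2/\ell_j^2)$ values. Their Gaussian width is therefore at most $6g$. Summing over $j<J$ gives $w(K)\le6gJ\lesssim g\log(2+g)$. Substituting in Equation 8 and choosing $\Sigma$ nearly optimal completes the proof. $\square$

### 3.3 Comparison with Gaussian Priors

Let $R_T^{\rm G}$ be the infimum of the regret over Gaussian priors. The following comparison has no dependence on the dimension.

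**Corollary 3.5:** *In both settings, $R_T^{\rm LC}\le R_T^{\rm G}\lesssim(1+R_T^{\rm LC})^{3/2}$.*

**Proof:** Take a log-concave prior with finite regret, and put $r=1+R_T(p_0)$. In the logistic setting $R_T^{\rm G}\le T$, so we may assume $R_T(p_0)\le T/8$. By Theorem 2.6 and Equation 2, $D_T(\Sigma)\lesssim r$, and $\Theta$ lies in a $|\cdot|_\Sigma$-ball of radius $Cr$. Apply Equation 7 to the Gaussian with the same center as this ball and covariance $\sqrt r\,\Sigma$. Both terms are $O(r^{3/2})$. $\square$

We now compute two examples. The first shows that the exponent $3/2$ is sharp, and that the Laplace prior is optimal among log-concave priors, up to a constant, for the $\ell_1$ ball. The second uses the covering numbers in Theorem 3.1.

**Theorem 3.6:** *The following hold in both settings.*

*(a) Let $\Theta$ be the $\ell_1$ unit ball, with inputs in the $\ell_\infty$ unit ball. Then*
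$$\min\{T,\,n,\,(nT)^{1/3}\}\lesssim1+R_T^{\rm LC}\lesssim(nT)^{1/3},$$
*and a Laplace prior attains the upper bound. The bounds match for $\sqrt n\le T\le n^2$. At $T=n$, we have $R_T^{\rm LC}\lesssim n^{2/3}$ and $n\lesssim1+R_T^{\rm G}$.*

*(b) Let $\Theta$ be the trace norm unit ball of $d\times d$ matrices, with inputs in the operator norm unit ball. For $2\le d\le T\le d^4$,*
$$\frac{(d^2T)^{1/3}}{\log d}\lesssim1+R_T^{\rm LC}\lesssim(d^2T)^{1/3}.$$

**Proof:** Suppose that some random input has $Exx^\top=aI$, and that $D=D_T(\Sigma)\le\min\{T,n\}$. We claim that there is an orthogonal projection $P$ of rank at least $n/2$ with
$$|\theta|_\Sigma\ge|P\theta|/b\quad\text{for all }\theta,\qquad b^2=\frac{8e^4D}{anT}.\tag{9}$$

To see this, let $\Sigma_t=(\Sigma^{-1}+\sum_{i\le t}x^{(i)}x^{(i)\top})^{-1}$. Choose each input so that $x^{(t)\top}\Sigma_{t-1}x^{(t)}\ge a\operatorname{tr}\Sigma_{t-1}$. Then $D\ge T\log(1+a\operatorname{tr}\Sigma_T)$, so $\operatorname{tr}\Sigma_T\le2D/(aT)$. Hence at most $n/4$ eigenvalues of $\Sigma_T$ exceed $8D/(anT)$. The eigenvalues of $\Sigma_T^{-1}\Sigma$ are at least 1 and have product at most $e^n$, so at most $n/4$ of them exceed $e^4$. Thus $v^\top\Sigma v\le b^2|v|^2$ on a subspace of dimension at least $n/2$. It follows that at least $n/2$ eigenvalues of $\Sigma$ are at most $b^2$, which proves the claim.

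(a) Random sign vectors give $a=1$. Take a log-concave prior and let $r=1+R_T(p_0)$. We may assume that $r\le\min\{T,n\}/C$, so that Theorem 2.6 and Equation 9 apply. Some basis vector has $|Pe_i|^2\ge1/2$. Any $|\cdot|_\Sigma$-ball containing $\Theta$ therefore has radius $\rho$ with $nT/r\lesssim\rho^2$. Equation 2 gives such a ball with $\rho\lesssim r$, so $nT\lesssim r^3$. For a Gaussian prior we have $\rho^2\lesssim r$ instead, so $nT\lesssim r^2$.

For the upper bound, take $p_0\propto e^{-\beta\|\theta\|_1}$. Here $\Lambda\ge0$, and $\Lambda(v)=\infty$ for $\|v\|_\infty>\beta$, so $\Lambda^*(\theta)\le\beta\|\theta\|_1$. Also $D_T(\Sigma)\le2nT/\beta^2$. Set $\beta=(nT)^{1/3}$ in Theorem 2.6.

(b) Here $n=d^2$, and a uniformly random orthogonal matrix gives $a=1/d$. We bound $H_T$ from below, and may assume that $d$ is large. Since $\min\{T,d^2\}\ge(d^2T)^{1/3}$, we need only consider matrices $\Sigma$ to which Equation 9 applies.

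Let $u,v$ be independent uniform unit vectors. For any fixed matrix $M$, the variable $|P(uv^\top)-M|$ has mean square at least $1/2$, and it is 1-Lipschitz in each of $u$ and $v$. By concentration on the sphere, it is at most $1/4$ with probability at most $e^{-d/C}$. Thus $\log N_\Sigma(\Theta,1/(4b))\ge d/C$, and
$$D+G_\Sigma(\Theta)\gtrsim D+\min\big\{dT/D,\ d\sqrt{T/D}\big\}\gtrsim(d^2T)^{1/3},$$
where the last step uses $T\ge d$. Theorem 3.1 now gives the lower bound.

For the upper bound, use Equation 8 with $K=\Theta$ and $\Sigma=\nu^2I$. The expected operator norm of a standard Gaussian matrix is at most $2\sqrt d$, so the regret is at most $2\sqrt d/\nu+dT\nu^2/2$. Take $\nu=(\sqrt d\,T)^{-1/3}$. $\square$

## 4 Comparison with MAP Estimation

The MAP algorithm predicts at each round with the mode of the current posterior. It is not subject to the lower bounds above.

**Corollary 4.1:** *Consider logistic regression with $\|x^{(t)}\|_\infty\le1$, $\|\theta^*\|_1\le1$ and $n\ge T^2$. Under every log-concave prior, BMA has worst-case regret at least $T/C-1$. Under some log-concave prior, MAP has worst-case regret at most $8\sqrt{T\log n}$.*

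**Proof:** The first claim is Theorem 3.6(a). The second is a standard bound for following the regularized leader. Let $q=1+1/\log n$ and $p_0\propto\exp(-\frac\beta2\|\theta\|_q^2)$. With respect to $\|\cdot\|_q$, the regularizer is $(\beta/\log n)$-strongly convex and the losses are $e$-Lipschitz. Theorem 2.11 of Shalev-Shwartz (2012) then bounds the regret by $\beta/2+e^2T\log n/\beta$. Take $\beta=\sqrt{T\log n}$. $\square$

To bring the average regret below a small constant, MAP therefore needs of order $\log n$ examples. Model averaging needs at least of order $\sqrt n$, whichever log-concave prior it is given.
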